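# Bayes-Optimal Reconstruction from Data-Driven Priors by a Corrected Maximum Entropy on the Mean Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the maximum entropy on the mean (MEM) method becomes asymptotically Bayes optimal once an explicit scalar correction and a vanishing Tikhonov term are added to its objective. This holds for every bounded prior, for operators with arbitrary bounded singular values and uniformly random right singular vectors, and at every noise level at which the Bayes prediction error does not jump. The correction is the Onsager term of the Thouless–Anderson–Palmer theory, whose variational formula we prove in the same generality. We then find how many training images an empirical prior needs in order to retain Bayes optimality. The threshold is sharp for normalized images, and it is in general exponentially smaller than the sample size required for importance sampling of the posterior. The main tool is a volume inequality obtained by iterating Cauchy's projection formula.

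## 1. Introduction

Recovering an image from noisy linear measurements requires prior knowledge, which now usually comes as a collection of examples. One then wants to know how well a method reconstructs the image, and how many examples it needs to do so. We answer both questions for a corrected form of the *Maximum Entropy on the Mean* (MEM) method [15, 22].

We first recall the method. One observes
$$b=CX+\alpha^{-1/2}W, \tag{1.1}$$
where $C\in\mathbb R^{m\times d}$ is known, $W$ is standard Gaussian, and the image $X$ has law $\mu$ on a compact set $\mathcal X\subset\mathbb R^d$. For $Q\in\mathcal P(\mathcal X)$, write
$$x_Q:=\int x\,dQ,\qquad v_Q:=\int\|x-x_Q\|^2\,dQ .$$
Given a prior $\nu$, MEM returns the mean of the measure minimizing
$$\frac\alpha2\|Cx_Q-b\|^2+\mathrm{KL}(Q\|\nu). \tag{1.2}$$
Equivalently, it minimizes $\frac\alpha2\|Cx-b\|^2+\kappa_\nu(x)$, where the MEM function $\kappa_\nu$ is the conjugate of the log-moment generating function (LMGF) of $\nu$.

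King-Roskamp, Choksi and Hoheisel [11] took $\nu$ to be the empirical measure $\mu_n$ of $n$ samples from $\mu$. Their motivation was that only the LMGF has to be learned. They proved convergence to the MEM solution for $\mu$ at rate $n^{-1/4}$, and with Rioux [12] improved this to $n^{-1/2}$. These results do not say how close either solution is to $X$. The benchmark for that is the mean $x_\Pi$ of the posterior $\Pi:=\mathrm{Law}(X\mid C,b)$. For many product priors, broad classes of convex penalties fall short of this benchmark [4, 24].

The posterior minimizes (1.2), with $\nu=\mu$, after the term $\frac\alpha2\mathrm{Tr}(C\,\mathrm{Cov}_Q\,C^T)$ is added. This term involves the whole covariance matrix of $Q$. We replace it by $\Omega(v_Q)$, where $\Omega$ is an explicit function of one variable that depends only on $\alpha$ and the singular values of $C$. For normalized images, $\|x\|^2=d$ on $\mathcal X$, the resulting estimator is
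$$\hat x_\nu\in\operatorname*{argmin}_x\Big\{\frac\alpha2\|Cx-b\|^2+\kappa_\nu(x)+\Omega(d-\|x\|^2)+\frac{\|x\|^2}{\log d}\Big\}. \tag{1.3}$$
The prior still enters only through its LMGF. We study this estimator when the right singular vectors of $C$ are uniformly random. Apart from boundedness, nothing is assumed about $\mu$.

The argument takes four sections. In Section 3 we prove a non-asymptotic inequality, valid for every $\nu$, which bounds the corrected optimal value from below (Theorem 3.3). In Section 4 we show that this bound is attained to leading order when $\nu=\mu$ (Theorem 4.3). In Section 5 we deduce the main result (Theorem 5.4 and Corollary 5.5): at all but exceptional noise levels,
$$\mathbb E\|\hat x_\mu-x_\Pi\|^2=o(d).$$
In Section 6 we show that the same holds for $\hat x_{\mu_n}$ once $\log n$ exceeds
$$\mathcal T:=\mathrm{KL}(\Pi\|\mu)-\Gamma(v_\Pi),\qquad \Gamma(v):=\Omega(v)-v\,\Omega'(v). \tag{1.4}$$
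Below this threshold, no convex combination of normalized training images is close to $x_\Pi$ (Theorem 6.2). By comparison, importance sampling of $\Pi$ requires $\log n\approx\mathrm{KL}(\Pi\|\mu)$ [5]. The saving $\Gamma(v_\Pi)$ is of order $d$ unless the Bayes error is negligible or the singular values are essentially all equal. This quantifies the advantage of learning only the LMGF.

The corrected objective is not new. For product priors it is the Thouless–Anderson–Palmer (TAP) free energy [25], derived by physics methods in [14] for Gaussian matrices and in [19, 17] for rotationally invariant ones. Among rigorous results, [21] treats the spherical prior with Gaussian matrices at high temperature, and [3] constructs a Bayes-optimal local minimizer for i.i.d. priors and Gaussian matrices. Rotationally invariant matrices are treated in [16], for i.i.d. priors at high temperature. Global minimizers are analyzed in [8] for a rank-one model with a strong signal. We know of no result covering general priors, general spectra at all temperatures, or empirical priors. Borrowed techniques are credited where they are used.

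**Remark 1.1 (Scope).** Our operators include Gaussian matrices and random orthogonal projections, with $m<d$ allowed, but not a fixed convolution. Problem (1.3) is nonconvex in general, and we make no claim about the cost of solving it. The threshold (1.4) is typically of order $d$, so the required sample size is still exponential.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm. Mutual information and differential entropy are denoted by $I$ and $h$, and $\mathrm{Id}$ is the identity matrix. We write $o_P$ and $O_P$ for orders in probability as $d\to\infty$.

## 2. Tools from information theory and the corrected MEM method

### 2.1. Three classical facts

The Gibbs variational principle states that, for bounded measurable $f$,
$$\log\int e^f\,d\nu=\max_Q\Big\{\int f\,dQ-\mathrm{KL}(Q\|\nu)\Big\}. \tag{2.1}$$

Next, let $U$ be a bounded random vector, $\Xi$ any random element, and $G$ a standard Gaussian vector independent of both. Put $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ and $\Sigma_t=\mathrm{Cov}(U\mid\Xi,\sqrt t\,U+G)$. Then [10, 20]
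$$\frac{\partial}{\partial\lambda_i}I(U;\Lambda^{1/2}U+G\mid\Xi)=\frac12\,\mathbb E\,\mathrm{Var}(U_i\mid\Xi,\Lambda^{1/2}U+G),\qquad \frac{d}{dt}\mathbb E\,\mathrm{Tr}\,\Sigma_t=-\mathbb E\,\mathrm{Tr}\,\Sigma_t^2. \tag{2.2}$$
The expected variances are nonincreasing in every $\lambda_j$.

Finally, if $\Theta$ is a uniformly random $d\times k$ matrix with orthonormal columns and $B$ is positive definite, then [7]
$$\mathbb E\det(\Theta^TB\Theta)^{-d/2}=(\det B)^{-k/2}. \tag{2.3}$$

### 2.2. The correction term

Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $\alpha C^TC$, with average $\bar\lambda$. For $v>0$, let $\xi=\xi(v)>-\lambda_d$ be the unique solution of $\sum_i(\lambda_i+\xi)^{-1}=v$. Define
$$\gamma(v):=\frac dv-\xi,\qquad \Gamma(v):=\frac12\sum_{i=1}^d\log\frac{v(\lambda_i+\xi)}{d},\qquad \Omega(v):=\Gamma(v)+\frac{v\gamma(v)}2, \tag{2.4}$$
and extend these functions to $v=0$ by continuity. For denoising, $C=\mathrm{Id}$, one finds $\Omega(v)=\alpha v/2$.

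**Lemma 2.1.**

(a) $\Omega'=\gamma/2$ and $\Omega(0)=0$. The function $\gamma$ is nonincreasing with values in $[\lambda_d,\lambda_1]$, and $v\gamma(v)$ is nondecreasing.

(b) $\Omega$ and $\Gamma$ are nondecreasing and $\lambda_1/2$-Lipschitz, and $\Omega$ is concave. For all $\beta>0$,
$$\Omega(\beta v)-\Omega(v)\ge\tfrac12v\gamma(v)\log\beta .$$

(c) For $v\le d$, we have $\Gamma(v)\ge\dfrac{v^2}{4(1+\lambda_1)^2d^2}\sum_i(\lambda_i-\bar\lambda)^2$.

*Proof.* We have
$$2\Omega(v)=\sum_i\log(\lambda_i+\xi)+d\log(v/d)+d-\xi v. \tag{2.5}$$
The partial derivative of this expression in $\xi$ vanishes, so $2\Omega'=\gamma$. Put $w_i=(\lambda_i+\xi)^{-1}$. Then $v\gamma=\sum_i\lambda_iw_i$. Hence $\gamma$ is a weighted average of the $\lambda_i$, and $v\gamma$ is nondecreasing because $\xi$ is decreasing. Also $\gamma'=-d/v^2+1/\sum_iw_i^2\le0$ by Cauchy–Schwarz.

Put $a_i=v(\lambda_i-\gamma)/d$, so that $2\Gamma=\sum_i\log(1+a_i)$. This tends to $0$ with $v$, which completes (a). Part (b) follows, since $0\le\Gamma'=-v\gamma'/2\le\gamma/2$ and $\Omega$ is convex in $\log v$.

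For (c), note that $\sum_ia_i/(1+a_i)=0$ and $-1<a_i\le\lambda_1$. Therefore
$$2\Gamma=\sum_i\int_0^{a_i}\frac{s\,ds}{(1+s)^2}\ge\sum_i\frac{a_i^2}{2(1+\lambda_1)^2}.\qquad\square$$

The function $\Omega$ is the exponent of the rank-one spherical integral [9]. We need only the following bound.

**Lemma 2.2.** For $\Theta$ as in (2.3) and $v\ge0$, we have $\mathbb E\exp\big(-\frac v2\mathrm{Tr}(\Theta^T\Lambda\Theta)\big)\le e^{-k\Omega(v)}$.

*Proof.* Assume $v>0$. Apply the inequality $e^{-vs/2}\le(d/(evs))^{d/2}$ to each eigenvalue $s$ of $\Theta^T(\Lambda+\xi\,\mathrm{Id})\Theta$. Then use (2.3) and (2.5). $\square$

### 2.3. The corrected MEM problem

For $\nu\in\mathcal P(\mathcal X)$, define
$$F_\nu(Q):=\frac\alpha2\|Cx_Q-b\|^2+\mathrm{KL}(Q\|\nu)+\Omega(v_Q),\qquad V_\nu:=\min_{Q\in\mathcal P(\mathcal X)}F_\nu(Q).$$
The *corrected MEM solution* is $\hat x_\nu:=x_{\hat Q}$, where $\hat Q$ is any measurable choice of
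$$\hat Q\in\operatorname*{argmin}_{Q\in\mathcal P(\mathcal X)}\big\{F_\nu(Q)+\varepsilon\|x_Q\|^2\big\},\qquad\varepsilon:=1/\log d. \tag{P}$$
Minimizers exist by weak compactness and lower semicontinuity.

All terms except the entropy depend only on the $Q$-mean of $(x,\|x\|^2)$. Thus $\nu$ enters only through the MEM function of this lifted vector, and hence through its LMGF [11, Section 2.2]. For normalized images, (P) reduces to (1.3).

### 2.4. Random operators and empirical priors

We consider a sequence of problems with $d\to\infty$, possibly along a subsequence. The following assumption holds throughout.

**Assumption 2.3.** The set $\mathcal X$ lies in $\{\|x\|^2\le d\}$. The operator is $C=C_0O$, where $C_0$ is deterministic and $O$ is a Haar orthogonal matrix. The variables $X,O,W$ are independent. For a constant $\ell$ independent of $d$, we have $\lambda_1\le\ell$ and $\bar\lambda\ge1/\ell$.

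The empirical prior is $\mu_n=\frac1n\sum_{i\le n}\delta_{X_i}$, where the $X_i$ are i.i.d. with law $\mu$ and independent of everything else. The *evidence* is
$$Z:=\int\exp\big(-\tfrac\alpha2\|Cx-b\|^2\big)\,d\mu(x).$$

The Bayes prediction error $\mathcal M_d(\alpha):=\frac1d\mathbb E\|C(X-x_\Pi)\|^2$ is nonincreasing in $\alpha$. We call $\alpha$ *regular* if this error does not jump there, that is, if
$$\lim_{\tau\downarrow0}\limsup_{d\to\infty}\omega_d(\tau)=0,\qquad\omega_d(\tau):=\alpha\big[\mathcal M_d((1-\tau)\alpha)-\mathcal M_d((1+\tau)\alpha)\big]. \tag{2.6}$$

Rescale (1.1), take a singular value decomposition of $C_0$, and add or delete coordinates of pure noise. This leaves $\Pi$ and $\hat x_\nu$ unchanged, and it shifts $F_\nu$ and $-\log Z$ by the same amount. From now on we may therefore take
$$\alpha=1,\qquad m=d,\qquad C=DO,\qquad D=\Lambda^{1/2}.$$
The density of $b$ given $O$ is then $(2\pi)^{-d/2}Z$. We write $V_\nu(O,b)$ when the arguments matter.

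The letters $K,c$ denote positive constants that may change from line to line. They depend only on $\ell$ and on the parameter $\beta$ introduced in Section 4. An event is *likely* if it has probability at least $1-d^{-c}$ for $d\ge K$. We write $\zeta\lessapprox\zeta'$ if $\{\zeta\le\zeta'+d^{1-c}\}$ is likely, and $\zeta\approx\zeta'$ if this holds in both directions. For example, $\|W\|^2\approx d$, and $\{\|b\|^2\le Kd\}$ is likely. Taking $Q=\nu$ in $F_\nu$ gives the first of the bounds
$$0\le V_\nu\le K(d+\|b\|^2),\qquad 0\le-\log Z\le K(d+\|b\|^2), \tag{2.7}$$
and the second is immediate.

## 3. A volume inequality and a lower bound on the optimal value

In this section we show that $e^{-V_\nu}$ has at most polynomially large integral in $b$, on average over $O$. It therefore cannot exceed the true density of $b$ by much.

For $\varphi:\mathbb R^d\to(-\infty,\infty]$ and positive semidefinite $A$, put
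$$S_\varphi(A):=\mathbb E\exp\sup_x\big\{\langle H,x\rangle-\tfrac12\langle x,Ax\rangle-\varphi(x)\big\},\qquad H\sim N(0,A).$$
This is a weighted Wills functional, or Shtarkov integral [26, 18]. We do not assume that $\varphi$ is convex. For any $k\times d$ matrix $M$, completing the square gives
$$S_\varphi(M^TM)=(2\pi)^{-k/2}\int_{\mathbb R^k}\sup_x e^{-\varphi(x)-\frac12\|Mx-y\|^2}\,dy. \tag{3.1}$$
Splitting $H$ into two independent parts gives
$$S_\varphi(A+B)=\mathbb E\,S_{\varphi_{H'}}(A),\qquad\varphi_{H'}(x):=\varphi(x)-\langle H',x\rangle+\tfrac12\langle x,Bx\rangle,\quad H'\sim N(0,B). \tag{3.2}$$

The supremum can be taken over a countable dense subset of the graph of $\varphi$. By monotone convergence, it is enough to prove the next two results when it runs over finitely many pairs $(x_j,\varphi_j)$.

### 3.1. Projection onto a random hyperplane

**Lemma 3.1.** Let $k\ge1$, let $\theta$ be uniform on the unit sphere of $\mathbb R^{k+1}$, and let $0<a'<a$. Then
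$$\mathbb E\,S_\varphi\big(a(\mathrm{Id}-\theta\theta^T)\big)\le\Big[\frac1{ek}\,\frac a{a-a'}\Big(\frac a{a'}\Big)^{k+1}\Big]^{1/2}S_\varphi(a'\,\mathrm{Id}).$$

*Proof.* Let $f_a(y)=\max_j\exp(-\varphi_j-\frac a2\|y-x_j\|^2)$. This function is Lipschitz and vanishes at infinity. Its maximum on a line is therefore at most half its total variation on that line. By (3.1),
$$S_\varphi\big(a(\mathrm{Id}-\theta\theta^T)\big)=\Big(\frac a{2\pi}\Big)^{k/2}\int_{\theta^\perp}\max_sf_a(y+s\theta)\,dy\le\frac12\Big(\frac a{2\pi}\Big)^{k/2}\int_{\mathbb R^{k+1}}|\langle\nabla f_a,\theta\rangle|.$$

We average over $\theta$, as in Cauchy's projection formula. A standard Gaussian vector $g\in\mathbb R^{k+1}$ satisfies $\mathrm{Var}\|g\|\le1$. Hence
$$\mathbb E|\theta_1|=\frac{\mathbb E|g_1|}{\mathbb E\|g\|}\le\sqrt{\frac2{\pi k}}.$$

Almost everywhere, $\nabla f_a$ is the gradient of a term attaining the maximum. Since $\max_rre^{-(a-a')r^2/2}=(e(a-a'))^{-1/2}$, it follows that
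$$\|\nabla f_a\|\le\frac a{\sqrt{e(a-a')}}\,f_{a'}.$$
Finally, $\int f_{a'}=(2\pi/a')^{(k+1)/2}S_\varphi(a'\,\mathrm{Id})$. Multiplying the constants gives the claim. $\square$

### 3.2. From an arbitrary spectrum to denoising

We use Lemma 3.1 to equalize the eigenvalues one at a time, starting from the largest.

**Proposition 3.2.** For every $\varphi$ and every $v>0$,
$$\mathbb E\,S_\varphi(O^T\Lambda O)\le d\sqrt{1+\lambda_1v/d}\;e^{\Gamma(v)}\,S_\varphi\big(\gamma(v)\,\mathrm{Id}\big).$$

*Proof.* Let $o_1,\dots,o_d$ be the rows of $O$, and put $P_k=\sum_{i\le k}o_io_i^T$. Let $q_i=\lambda_i+\xi(v)>0$, and let $p_k$ be the harmonic mean of $q_1,\dots,q_k$. Define
$$A_k:=(p_k-\xi)P_k+\sum_{i>k}\lambda_io_io_i^T.$$
Then $A_1=O^T\Lambda O$. Since $p_d=d/v$, we also have $A_d=\gamma(v)\,\mathrm{Id}$.

Fix $k<d$ and write $A_k=aP_k+B$ and $A_{k+1}=a'P_{k+1}+B$, where
$$a=p_k-q_{k+1},\qquad a'=p_{k+1}-q_{k+1},\qquad B=\lambda_{k+1}P_{k+1}+\sum_{i>k+1}\lambda_io_io_i^T.$$
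With $\rho=p_k/q_{k+1}\ge1$, we have $p_{k+1}=(k+1)p_k/(k+\rho)$ and $a'=ak/(k+\rho)$.

Condition on $o_{k+2},\dots,o_d$. This fixes $B$ and $P_{k+1}$, and leaves $o_{k+1}$ uniform on the unit sphere of the range of $P_{k+1}$. Suppose $a>0$. Applying (3.2), and then Lemma 3.1 inside this range, gives $\mathbb E S_\varphi(A_k)\le c_k\,\mathbb E S_\varphi(A_{k+1})$ with
$$c_k^2=\frac1{e\rho}\Big(1+\frac\rho k\Big)^{k+2}=\frac{(1+1/k)^{k+2}}{e}\;q_{k+1}\frac{p_k^{k+1}}{p_{k+1}^{k+2}}\le\Big(\frac{k+1}k\Big)^2q_{k+1}\frac{p_k^{k+1}}{p_{k+1}^{k+2}}.$$
If $a=0$, then $A_k=A_{k+1}$, and $c_k=1$ obeys the same final bound.

The product of these bounds telescopes:
$$\prod_{k<d}c_k^2\le d^2\,\frac{q_1}{p_d}\prod_{i=1}^d\frac{q_i}{p_d}=d^2\Big(1+\frac{v(\lambda_1-\gamma(v))}d\Big)e^{2\Gamma(v)}.\qquad\square$$

### 3.3. The lower bound

**Theorem 3.3.** For every $d$ and every $\nu\in\mathcal P(\mathcal X)$,
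$$\mathbb E\int_{\mathbb R^d}e^{-V_\nu(O,y)}\frac{dy}{(2\pi)^{d/2}}\le d^2e^{\lambda_1}.$$

*Proof.* For $j=1,\dots,d$, let $\varphi_j(x)=\inf\{\mathrm{KL}(Q\|\nu):x_Q=x,\ v_Q\le j\}$. If $v_Q\le j$ and $\gamma=\gamma(j)$, then (2.1) gives
$$\langle H,x_Q\rangle-\frac\gamma2\|x_Q\|^2-\mathrm{KL}(Q\|\nu)\le\frac{\gamma j}2+\log\int e^{\langle H,x\rangle-\gamma\|x\|^2/2}\,d\nu(x).$$
For $H\sim N(0,\gamma\,\mathrm{Id})$, the last integral has expectation one. Hence $S_{\varphi_j}(\gamma\,\mathrm{Id})\le e^{\gamma j/2}$. Proposition 3.2 then yields
$$\mathbb E\,S_{\varphi_j}(C^TC)\le d\sqrt{1+\lambda_1}\,e^{\Omega(j)}.$$

Every $Q$ satisfies $j-1\le v_Q\le j$ for some $j$. By (3.1), the quantity to be bounded is thus at most
$$\sum_{j=1}^de^{-\Omega(j-1)}\,\mathbb E\,S_{\varphi_j}(C^TC)\le d^2\sqrt{1+\lambda_1}\,e^{\lambda_1/2}\le d^2e^{\lambda_1}.\qquad\square$$

The next step is the "no hypercompression" argument of Barron [1].

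**Corollary 3.4.** Let $\nu$ be a possibly random prior, independent of $(X,O,W)$.

(a) For every $u$, we have $\mathbb P(V_\nu\le-\log Z-u)\le d^2e^{\ell-u}$.

(b) If $b'$ is a function of $(X,O,W)$ and $h(b'\mid O)$ is finite, then
$$\mathbb E\,V_\nu(O,b')\ge h(b'\mid O)-\tfrac d2\log2\pi-2\log d-\ell.$$

*Proof.* Let $p$ be the conditional density of $b'$ given $O$. By Theorem 3.3,
$$\mathbb E\,\frac{(2\pi)^{-d/2}e^{-V_\nu(O,b')}}{p(b'\mid O)}\le d^2e^\ell.$$
Markov's inequality with $b'=b$ gives (a), and Jensen's inequality gives (b). $\square$

## 4. The optimal value and the evidence

We now construct a measure that attains the lower bound when $\nu=\mu$.

### 4.1. A weak side observation

Following a standard device (see, e.g., [13]), we reveal a little more about $X$. This is done only in the proofs. Let $G$ be an independent standard Gaussian vector, and put
$$Y:=\big(\sqrt t\,X+G,\ \lfloor\|X\|^2\rfloor\big).$$
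Let $\Pi_*=\mathrm{Law}(X\mid O,b,Y)$. Denote its density with respect to $\mu$ by $\pi_*$, its mean by $x_*$, and its covariance by $\Sigma$. Set
$$v_*:=\mathrm{Tr}\,\Sigma,\qquad r_*:=b-Cx_*,\qquad w_*:=d-\|r_*\|^2.$$
By (2.2), the integral of $\mathbb E\,\mathrm{Tr}\,\Sigma^2$ over $t>0$ is at most $d$. We fix $t\in(0,d^{-1/2}]$ with $\mathbb E\,\mathrm{Tr}\,\Sigma^2\le d^{3/2}$. The event $\mathcal E:=\{\mathrm{Tr}\,\Sigma^2\le d^{1.6}\}$ is then likely.

**Lemma 4.1.**

(a) Let $a$ be a function of $(O,b,Y)$ and of variables independent of $(X,O,W,G)$. If $\{\|a\|^2\le Kd\}$ is likely, then $\langle a,X-x_*\rangle\approx0$.

(b) $\|C(X-x_*)\|^2\approx w_*$.

(c) $\log\pi_*(X)\approx-\log Z-d/2$.

*Proof.* On $\mathcal E$ we have $\|\Sigma\|\le d^{0.8}$. The conditional variance in (a) is therefore at most $Kd^{1.8}$ on a likely event, and Chebyshev's inequality applies.

For (b), expand $\|W\|^2=\|r_*-C(X-x_*)\|^2$ and use (a).

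For (c), write
$$\log\pi_*(X)=-\log Z-\tfrac12\|W\|^2+\log\frac{d\Pi_*}{d\Pi}(X).$$
The last term has mean $I(X;Y\mid O,b)\le td/2+\log(d+1)$, and its negative part has mean at most one. Markov's inequality finishes the proof. $\square$

### 4.2. Forgetting the operator

Our candidate is essentially the law of $X$ given $x_*$ alone. It has the same mean and total variance as $\Pi_*$. Its relative entropy is smaller, because it no longer records the directions that $C$ measures well. To quantify this gain we use many nearly orthogonal replicas, an idea due to Subag [23] and Chen, Panchenko and Subag [6]. For a related bound in spin glasses, see Belius [2].

For $\beta>0$, define
$$\mathcal T_\beta:=-\log Z-\frac d2+\frac\beta2w_*-\Omega(\beta v_*). \tag{4.1}$$

**Proposition 4.2.** For each fixed $\beta>0$ there is a measure $Q^\beta\ll\mu$, depending on $(O,b,Y)$, such that
$$\|x_{Q^\beta}-x_*\|^2\approx0,\qquad v_{Q^\beta}\approx v_*,\qquad\log\sup_x\frac{dQ^\beta}{d\mu}(x)\lessapprox\mathcal T_\beta.$$

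*Proof.* Fix a $1$-net of the ball of radius $\sqrt d$ with at most $(1+2\sqrt d)^d$ points, and let $\tilde x$ be the net point nearest to $x_*$. Let $\tilde{\mathcal T}$ be the integer in $[-d^2,d^2]$ nearest to $\mathcal T_\beta$. By (2.7), $\tilde{\mathcal T}\approx\mathcal T_\beta$. The summary
$$J:=\big(\tilde x,\ \lfloor\|X\|^2\rfloor,\ \tilde{\mathcal T}\big)$$
is a function of $(O,b,Y)$ and takes $N\le e^{Kd\log d}$ values.

For each value $j$ of positive probability, let $Q_j=\mathrm{Law}(X\mid J=j)$, let $q_j=dQ_j/d\mu$, and let $\tilde x_j$ be the corresponding net point. The mean of $Q_J$ is $\mathbb E[x_*\mid J]$, which lies within distance $2$ of $x_*$. The second moments of $Q_J$ and $\Pi_*$ differ by at most $1$. Hence $|v_{Q_J}-v_*|\le K\sqrt d$.

We claim that
$$\log q_J(X)\lessapprox\log\pi_*(X)+\frac\beta2\|C(X-\tilde x)\|^2-\Omega(\beta v_*). \tag{4.2}$$

To prove this, let $k=\lceil d^{0.04}\rceil$. For $\mathbf x=(x^1,\dots,x^k)$, put
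$$E_j(O,\mathbf x):=\exp\Big(-\frac\beta2\sum_{l=1}^k\|DO(x^l-\tilde x_j)\|^2\Big).$$
Let $\bar E_j(\mathbf x)$ be its Haar average in $O$, and set
$$M_j(O):=\int\frac{E_j(O,\mathbf x)}{\bar E_j(\mathbf x)}\,dQ_j^{\otimes k}(\mathbf x).$$
Each $Q_j$ is deterministic, so $\mathbb E M_j(O)=1$. With probability at least $1-1/d$, therefore,
$$\max_jM_j(O)\le dN\le e^{Kd\log d}. \tag{4.3}$$

Consider the set
$$\mathcal B:=\Big\{x:\ q_J(x)>\pi_*(x)\exp\Big(\frac\beta2\|C(x-\tilde x)\|^2-\Omega(\beta v_*)+d^{0.98}\Big)\Big\}.$$
Suppose that $\mathcal E$ holds and that $\Pi_*(\mathcal B)\ge d^{-0.02}$. We show that (4.3) then fails.

For independent $x,x'\sim\Pi_*$, the inner product $\langle x-x_*,x'-x_*\rangle$ has second moment $\mathrm{Tr}\,\Sigma^2\le d^{1.6}$. Moreover, $\|x-x_*\|^2-v_*$ differs by at most $1$ from $-2\langle x_*,x-x_*\rangle$, so its second moment is at most $Kd^{1.8}$.

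Now draw $x^1,\dots,x^k$ independently from $\Pi_*(\cdot\mid\mathcal B)$, and let $\mathsf G$ be the Gram matrix of the vectors $u_l=x^l-\tilde x$. Conditioning multiplies the two moment bounds by at most $d^{0.04}$ and $d^{0.02}$, respectively. Replacing $x_*$ by $\tilde x$ changes each entry by at most $K\sqrt d$. Each entry of $\mathsf G-v_*\mathrm{Id}$ thus has second moment at most $Kd^{1.82}$. With probability at least $1/2$, it follows that
$$\|\mathsf G-v_*\mathrm{Id}\|\le Kkd^{0.91}\le Kd^{0.95}.$$

For such a tuple, $\sum_lu_lu_l^T$ dominates $(v_*-Kd^{0.95})_+$ times a projection of rank $k$. Lemmas 2.2 and 2.1(b) give
$$\bar E_J(\mathbf x)\le\exp\big(-k\Omega(\beta v_*)+Kkd^{0.95}\big).$$
Restrict the integral defining $M_J(O)$ to these tuples, and use the definition of $\mathcal B$. For large $d$ we obtain
$$M_J(O)\ge\tfrac12\,\Pi_*(\mathcal B)^k\exp\big(kd^{0.98}-Kkd^{0.95}\big)\ge\exp\big(\tfrac12d^{1.02}\big),$$
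which contradicts (4.3).

Hence $\{\Pi_*(\mathcal B)<d^{-0.02}\}$ is likely. Since $\mathbb P(X\in\mathcal B)=\mathbb E\,\Pi_*(\mathcal B)$, this proves (4.2).

By Lemma 4.1(b,c), the right-hand side of (4.2) is $\approx\tilde{\mathcal T}$. Put
$$\mathcal S_J:=\{x:\log q_J(x)\le\tilde{\mathcal T}+d^{1-c}\}.$$
This set depends only on $J$. For a suitable $c$ we therefore have $\mathbb E\,Q_J(\mathcal S_J^c)=\mathbb P(X\notin\mathcal S_J)\le d^{-c}$.

On the likely event $\{Q_J(\mathcal S_J^c)\le d^{-c/2}\}$, set $Q^\beta=Q_J(\cdot\mid\mathcal S_J)$. Otherwise set $Q^\beta=\mu$. The conditioning at most doubles the density. It changes the mean by at most $2d^{(1-c)/2}$ and the total variance by at most $Kd^{1-c/2}$. All three assertions follow. $\square$

In particular,
$$F_\mu(Q^\beta)\lessapprox-\log Z+\frac{\beta-1}2w_*+\Omega(v_*)-\Omega(\beta v_*). \tag{4.4}$$
This gives the TAP variational formula for every prior and at every noise level.

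**Theorem 4.3.** Under Assumption 2.3, $\ \mathbb E\,|V_\mu+\log Z|\le Kd^{1-c}$.

*Proof.* Corollary 3.4(a) and (4.4) with $\beta=1$ give $V_\mu\approx-\log Z$. On the exceptional event, use (2.7) and Cauchy–Schwarz. $\square$

## 5. Convergence of minimizers to the Bayes estimator

We now pass from values to solutions. The idea is that all near-minimizers of $F_\nu$ have the same inner product with $X$. The Tikhonov term in (P) then selects the right one.

To cover empirical priors as well, we call a random prior $\nu$ *adequate* if it is independent of $(X,O,W,G)$ and there is a random measure $Q_0$ with
$$F_\nu(Q_0)\le-\log Z+o_P(d/\log d),\qquad\|x_{Q_0}-x_*\|^2=o_P(d). \tag{5.1}$$
By Proposition 4.2 and (4.4) with $\beta=1$, the true prior $\mu$ is adequate.

Fix an adequate $\nu$, and let $Q_1$ solve (P). For $i=0,1$, put
$$\delta_i:=F_\nu(Q_i)-V_\nu\ge0,\qquad r_i:=b-Cx_{Q_i}.$$
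Then $\delta_1\le\varepsilon d$, and Corollary 3.4(a) gives $\delta_0=o_P(\varepsilon d)$. On the event $\{\delta_0>d\}$ we replace $Q_0$ by $Q_1$, which preserves (5.1). Using (2.7) for uniform integrability, we obtain
$$\mathbb E(\delta_0+\delta_1)=o(d),\qquad\mathbb E V_\nu=-\mathbb E\log Z+o(d)=h(b\mid O)-\tfrac d2\log2\pi+o(d). \tag{5.2}$$

### 5.1. Perturbing the data

**Lemma 5.1.** If $\alpha$ is regular, then $\langle U,r_1-r_0\rangle=o_P(d)$ for each $U\in\{CX,\ W,\ \Lambda W\}$.

*Proof.* Let $\tau>0$ be small. Use one of $Q_0,Q_1$ as a competitor for the datum $b+\tau U$, and the other for $b-\tau U$. The better of the two assignments gives
$$V_\nu(O,b+\tau U)+V_\nu(O,b-\tau U)-2V_\nu(O,b)\le\delta_0+\delta_1+\tau^2\|U\|^2-\tau|\langle U,r_1-r_0\rangle|. \tag{5.3}$$
By Corollary 3.4(b) and (5.2), the expectation of the left-hand side is at least $\Delta-o(d)$, where
$$\Delta:=h(b+\tau U\mid O)+h(b-\tau U\mid O)-2h(b\mid O).$$

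To estimate $\Delta$, write $b\pm\tau U=(1\pm\tau a)CX+(\mathrm{Id}\pm\tau B)W$, where $(a,B)$ is $(1,0)$, $(0,\mathrm{Id})$ or $(0,\Lambda)$. Let $\mathcal I(\lambda)=I(X;\Lambda^{1/2}OX+W\mid O)$. Then
$$h(b\pm\tau U\mid O)=h(W)+\log\det(\mathrm{Id}\pm\tau B)+\mathcal I(\lambda^\pm),\qquad\lambda_i^\pm=\lambda_i\Big(\frac{1\pm\tau a}{1\pm\tau B_{ii}}\Big)^2.$$
The two log-determinants sum to $O(\tau^2d)$. Also $|\lambda_i^\pm-\lambda_i|\le K\tau\lambda_i$ and $|\lambda_i^++\lambda_i^--2\lambda_i|\le K\tau^2\lambda_i$.

By (2.2), $\partial_i\mathcal I=\frac12e_i$, where $e_i(\lambda)$ is the Bayes squared error for $(OX)_i$. On the segment from $\lambda$ to $\lambda^\pm$, monotonicity keeps $e_i$ between $e_i((1+K\tau)\lambda)$ and $e_i((1-K\tau)\lambda)$. Since $\sum_i\lambda_ie_i(s\lambda)=d\,\mathcal M_d(s)\le\ell d$, we get
$$\Big|\mathcal I(\lambda^\pm)-\mathcal I(\lambda)-\frac12\sum_i(\lambda_i^\pm-\lambda_i)\,e_i(\lambda)\Big|\le K\tau d\,\omega_d(K\tau).$$
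Adding the two signs gives $|\Delta|\le K\tau d\,(\tau+\omega_d(K\tau))$. Hence (5.3) implies
$$\frac1d\,\mathbb E|\langle U,r_1-r_0\rangle|\le K\tau+K\omega_d(K\tau)+\frac{o(1)}\tau.$$
Let $d\to\infty$ and then $\tau\downarrow0$. $\square$

### 5.2. Perturbing the operator

Lemma 5.1 gives no information about the kernel of $C$. To reach the kernel, we rotate the operator and the noise together in a way that preserves their joint law.

**Lemma 5.2.** If $\alpha$ is regular, then $\langle X,x_{Q_1}-x_{Q_0}\rangle=o_P(d)$.

*Proof.* Let $\hat X=X/\|X\|$, or a fixed unit vector if $X=0$. Put $g=\chi\,O\hat X$, where $\chi$ is an independent chi variable with $d$ degrees of freedom. Given $X$, the vectors $g$ and $W$ are independent standard Gaussians. For small $|\phi|$, define
$$g_\phi=\cos(\phi D)g+\sin(\phi D)W,\qquad W_\phi=-\sin(\phi D)g+\cos(\phi D)W.$$
These are again independent standard Gaussians given $X$.

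Let $\theta=g/\|g\|$ and $\theta_\phi=g_\phi/\|g_\phi\|$. The planar rotation taking $\theta$ to $\theta_\phi$ is almost surely well defined, and equals
$$R_\phi=\mathrm{Id}+N_\phi+\frac{N_\phi^2}{1+\langle\theta,\theta_\phi\rangle},\qquad N_\phi=\theta_\phi\theta^T-\theta\theta_\phi^T.$$
Given $(X,g,W)$, the matrix $O$ is uniform among orthogonal matrices mapping $\hat X$ to $\theta$. So $R_\phi O$ is uniform among those mapping $\hat X$ to $\theta_\phi$. It follows that $(X,R_\phi O,W_\phi)$ has the same law as $(X,O,W)$. Consequently
$$V(\phi):=V_\nu\big(R_\phi O,\ DR_\phi OX+W_\phi\big)$$
has the same law for every such $\phi$.

Let $\mathcal E'$ be the event that $\|g\|^2$ and $\|W\|^2$ lie in $[d/2,2d]$. On this event, uniformly in $d$,
$$R_\phi=\mathrm{Id}+\phi\,\frac{DWg^T-gW^TD}{\|g\|^2}+O(\phi^2)$$
in spectral norm. Put $u_i=O(X-x_{Q_i})$, so that $r_i=W+Du_i$. For the perturbed data, the residual of $Q_i$ is $W_\phi+DR_\phi u_i$. Half its squared norm equals $\frac12\|r_i\|^2+\phi\Phi_i+O(\phi^2d)$, where
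$$\Phi_i=\frac{\langle g,u_i\rangle}{\|g\|^2}\langle r_i,\Lambda W\rangle-\Big(1+\frac{\langle W,Du_i\rangle}{\|g\|^2}\Big)\langle r_i,Dg\rangle.$$
The other terms of $F_\nu(Q_i)$ do not change. As in (5.3), on $\mathcal E'$ and for $\phi>0$,
$$V(\phi)+V(-\phi)-2V(0)\le\delta_0+\delta_1+K\phi^2d-\phi\,|\Phi_1-\Phi_0|.$$
The left-hand side has mean zero, and by (2.7) the complement of $\mathcal E'$ contributes $o(d)$ to this mean. Take expectations, let $d\to\infty$, and then let $\phi\downarrow0$. This gives $\Phi_1-\Phi_0=o_P(d)$.

Since $\|X\|g/\|g\|=OX$, we have
$$\frac{\|X\|}{\|g\|}\Phi_i=\frac{\langle X,X-x_{Q_i}\rangle}{\|g\|^2}\langle r_i,\Lambda W\rangle-\Big(1+\frac{\langle W,r_i-W\rangle}{\|g\|^2}\Big)\langle r_i,CX\rangle.$$
By Lemma 5.1, the three inner products involving $r_i$ agree for $i=0,1$ up to $o_P(d)$. Therefore
$$\langle X,x_{Q_1}-x_{Q_0}\rangle\,\langle r_0,\Lambda W\rangle=o_P(d^2). \tag{5.4}$$

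It remains to bound the second factor from below. Recall that $W=r_*-C(X-x_*)$. By (5.1) and Lemma 4.1(a),
$$\langle r_0,\Lambda W\rangle=\langle r_*,\Lambda r_*\rangle+o_P(d),\qquad\langle r_*,\Lambda b\rangle=\langle W,\Lambda b\rangle+o_P(d)=\bar\lambda d+o_P(d).$$
We have $\bar\lambda\ge1/\ell$, and $\{\langle b,\Lambda b\rangle\le Kd\}$ is likely. Cauchy–Schwarz then gives $\langle r_*,\Lambda r_*\rangle\ge cd$ with probability tending to one. The lemma follows from (5.4). $\square$

### 5.3. Bayes optimality

**Proposition 5.3.** If $\alpha$ is regular and $\nu$ is adequate, then $\mathbb E\|\hat x_\nu-x_*\|^2=o(d)$.

*Proof.* Comparing $Q_1$ with $Q_0$ in (P) gives
$$\|\hat x_\nu\|^2\le\|x_{Q_0}\|^2+\delta_0/\varepsilon=\|x_*\|^2+o_P(d).$$
Lemma 5.2 and (5.1) give $\langle X,\hat x_\nu-x_*\rangle=o_P(d)$. By Lemma 4.1(a), we may replace $X$ by $x_*$ in this relation. Hence
$$\|\hat x_\nu-x_*\|^2=\|\hat x_\nu\|^2-\|x_*\|^2-2\langle x_*,\hat x_\nu-x_*\rangle\le o_P(d).$$
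The left-hand side is at most $4d$, so its expectation is $o(d)$. $\square$

The main theorem is now immediate.

**Theorem 5.4.** Let Assumption 2.3 hold and let $\alpha$ be regular. For $\nu=\mu$, and more generally for every adequate $\nu$,
$$\mathbb E\|\hat x_\nu-X\|^2-\mathbb E\|x_\Pi-X\|^2=\mathbb E\|\hat x_\nu-x_\Pi\|^2=o(d).$$

*Proof.* We have $x_\Pi=\mathbb E[X\mid\nu,O,b]$, which gives the first equality. Also $\hat x_\nu-x_\Pi=\mathbb E[\hat x_\nu-x_*\mid\nu,O,b]$. Apply Jensen's inequality and Proposition 5.3. $\square$

Averaging over the noise level removes the regularity hypothesis.

**Corollary 5.5.** Fix $\ell\ge1$ and $0<\alpha_1<\alpha_2$. Uniformly over all priors $\mu$ on $\{\|x\|^2\le d\}$, and all $C_0$ with $\|C_0\|^2\le\ell$ and $\mathrm{Tr}(C_0^TC_0)\ge d/\ell$,
$$\int_{\alpha_1}^{\alpha_2}\frac1d\,\mathbb E\|\hat x_\mu-x_\Pi\|^2\,d\alpha\longrightarrow0\qquad(d\to\infty).$$

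*Proof.* Suppose the integral stays bounded away from zero along some sequence of problems. The functions $\mathcal M_d$ are nonincreasing and bounded by $\ell$. By Helly's theorem, a subsequence converges pointwise to a monotone limit. Every continuity point of this limit is regular for the subsequence. Theorem 5.4 and dominated convergence give a contradiction. $\square$

By conditioning on the singular values, the corollary also covers matrices with i.i.d. $N(0,1/d)$ entries when $m/d$ tends to a positive constant.

## 6. The dependence on $n$

We finally take $\nu=\mu_n$. The first step is to identify the quantity $\mathcal T_1$ of (4.1) with the threshold $\mathcal T$ of (1.4).

**Lemma 6.1.** If $\alpha$ is regular, then $\|x_*-x_\Pi\|^2=o_P(d)$ and $\mathcal T_1=\mathcal T+o_P(d)$.

*Proof.* The first claim follows from Proposition 5.3 and Theorem 5.4 with $\nu=\mu$.

For each fixed $\beta>0$, combining (4.4), Corollary 3.4(a) and Lemma 2.1(b) gives
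$$(\beta-1)\,w_*\ge v_*\gamma(v_*)\log\beta-o_P(d).$$
Letting $\beta\to1$ from both sides yields $w_*=v_*\gamma(v_*)+o_P(d)$. Thus
$$\mathcal T_1=-\log Z-d/2-\Gamma(v_*)+o_P(d).$$
On the other hand,
$$\mathrm{KL}(\Pi\|\mu)=-\log Z-\tfrac12\mathbb E\big[\|W\|^2\mid O,b\big]=-\log Z-d/2+o_P(d). \tag{6.1}$$

Since $\Gamma$ is Lipschitz, it remains to show that $v_\Pi=v_*+o_P(d)$. Given $X$, the variable $\|b\|^2$ has mean $d+\bar\lambda\|X\|^2$ and variance at most $Kd$. So $\|X\|^2$ is a function of $b$ up to an $L^2$ error of order $\sqrt d$. The second moments of $\Pi$ and $\Pi_*$ therefore agree up to $o_P(d)$. By the first claim, so do the squared norms of their means. $\square$

**Theorem 6.2.** Let Assumption 2.3 hold, let $\alpha$ be regular, and let $\mathcal T=\mathrm{KL}(\Pi\|\mu)-\Gamma(v_\Pi)$.

(a) If $\mathbb P(\log n\ge\mathcal T+ad)\to1$ for some fixed $a>0$, then $\mathbb E\|\hat x_{\mu_n}-x_\Pi\|^2=o(d)$.

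(b) If $\|x\|^2=d$ on $\mathcal X$, then
$$\frac1{\sqrt d}\,\mathrm{dist}\big(x_\Pi,\ \mathrm{conv}\{X_1,\dots,X_n\}\big)\ge c\,\frac{\mathcal T-\log n}d-o_P(1).$$

(c) The training images satisfy
$$\min_{i\le n}\frac\alpha2\|CX_i-b\|^2\ge\frac\alpha2\|CX-b\|^2+\mathrm{KL}(\Pi\|\mu)-\log n-o_P(d).$$

*Proof.* (a) Let $Q^1$ be the measure of Proposition 4.2 with $\beta=1$, and let $\rho=dQ^1/d\mu$. By Lemma 6.1, $\sup\rho\le ne^{-ad/2}$ with probability tending to one. We work on this event and condition on $(O,b,Y)$.

Let $f(x)$ be any of $1$, $x/\sqrt d$ and $\|x\|^2/d$. Then
$$\mathbb E\Big\|\frac1n\sum_i\rho(X_i)f(X_i)-\int f\,dQ^1\Big\|^2\le\frac1n\int\rho^2\,d\mu\le e^{-ad/2}.$$
Define
$$Q_0:=\frac{\sum_i\rho(X_i)\,\delta_{X_i}}{\sum_i\rho(X_i)},$$
with $Q_0=\mu_n$ if the denominator vanishes. With probability tending to one, the mean and total variance of $Q_0$ are exponentially close to those of $Q^1$, and $\mathrm{KL}(Q_0\|\mu_n)\le\log(2\sup\rho)$. By Proposition 4.2, again with probability tending to one,
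$$F_{\mu_n}(Q_0)\le\tfrac12\|r_*\|^2+\mathcal T_1+\Omega(v_*)+d^{1-c}=-\log Z+d^{1-c}.$$
So $\mu_n$ is adequate, and Theorem 5.4 applies.

(b) Let $x$ be the point of the convex hull nearest to $x_\Pi$. It is the mean of some $Q\ll\mu_n$. This measure satisfies $\mathrm{KL}(Q\|\mu_n)\le\log n$ and $v_Q=d-\|x\|^2$. Put
$$\Psi(y):=\tfrac12\|Cy-b\|^2+\Omega(d-\|y\|^2).$$
Corollary 3.4(a) gives
$$\log n+\Psi(x)\ge V_{\mu_n}\ge-\log Z-o_P(d)=\mathcal T_1+\Psi(x_*)-o_P(d).$$
On a likely event, $\Psi$ is $K\sqrt d$-Lipschitz on the ball of radius $\sqrt d$. Hence
$$K\sqrt d\,\|x-x_*\|\ge\mathcal T_1-\log n-o_P(d),$$
and Lemma 6.1 gives the claim.

(c) Given $(O,b)$, the sum $\sum_ie^{-\|CX_i-b\|^2/2}$ has mean $nZ$. Apply Markov's inequality, (6.1), and $\|W\|^2=d+o_P(d)$. $\square$

Part (b) applies to every method whose output is a convex combination of the training images. This includes empirical MEM with any fidelity term, nearest neighbours, and the posterior mean under $\mu_n$. For normalized images, the corrected MEM method therefore reaches the Bayes risk with the smallest sample size possible in this class, up to a factor $e^{o(d)}$.

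Now suppose that $\log n$ lies between $\mathcal T$ and $\mathrm{KL}(\Pi\|\mu)$, at a distance of order $d$ from both. By (c), every training image fits the data much worse than the ground truth does. By (a), a weighted average of these same images nevertheless reproduces the Bayes estimator. Lemma 2.1(c) shows that this window has width of order $d$ whenever $v_\Pi$ and $\sum_i(\lambda_i-\bar\lambda)^2$ are both of order $d$.
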